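# Learning the Model Without Losing Its Speed: Discount-Free Stability of Online SyncMBQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synchronous model-based $Q$-learning (SyncMBQ) performs one damped Bellman sweep on the empirical model after each observation. Its known convergence rate is set by the discount factor, although sweeps on the true model often converge much faster up to an additive constant. We ask whether the empirical model inherits this speed. Under arbitrary switching between policies, inheritance can require as many samples per state-action pair as there are states. Under the greedy switching that the algorithm uses, it holds from every initial condition once the number of samples per pair exceeds the time constant of the true system, up to logarithmic factors. This threshold is optimal and allows adaptive sampling. It yields minimax-optimal sample complexities in the span seminorm in which no term depends on the discount factor.

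## I. Introduction

Model-based reinforcement learning estimates a transition matrix and plans with the estimate. In the SyncMBQ algorithm of Lim, Lee and Lee [1], the two tasks are interleaved: each observation updates the model and is followed by one sweep with step size $\alpha$. Their analysis writes the error as a switched system whose subsystem matrices are built from the *empirical* model. The stability of this system is deduced from the discount factor $\gamma$ alone.

For a known model, the discount factor can be a poor measure of speed. Adding a constant to a $Q$-function does not change its greedy policy. Modulo constants, value iteration can converge at a rate set by the transitions, even when $\gamma=1$ [2], [3].

Does the learned switched system keep this faster rate? The answer is not evident. With few samples, an empirical row can be almost singular with respect to the true row. Moreover, SyncMBQ reuses each sample indefinitely, so its iterates can become correlated with the sampling error.

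Let $H$ be the time constant of the true switched system modulo constants, defined in Section II. It is at most $2/(1-\gamma)$ and can stay bounded as $\gamma\to1$. Our contributions are the following.

1. With $\tilde O(H)$ samples per pair, the noise-free empirical system is globally exponentially stable modulo constants, with time constant $\tilde O(H)$. The model may change at every step, and the data may be collected adaptively.
2. The same statement fails under arbitrary switching. An example with $H\le8$ and $\gamma=1$ needs order $|\mathcal S|$ samples per pair.
3. Under i.i.d. sampling, SyncMBQ reaches span error $\epsilon\le H$ after $\tilde O\big(H^3/(d_{\min}\epsilon^2)+H/\alpha\big)$ observations, where $d_{\min}$ is the least sampling probability. Both terms are necessary.
4. The conditioning of the Bellman equation at its solution is also inherited, assuming only a bound $K\le 2H$ that involves stationary policies. If sweeps continue after the data stop, $\tilde O(K^3/(d_{\min}\epsilon^2))$ observations suffice for all $\epsilon\le K$.

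**Related works on model-free Q-learning:** Span-seminorm guarantees were obtained in [4] under a multi-step contraction assumption, and in [5] under a reachability condition. These algorithms use fresh samples, so only the true operator needs to contract. Wang, Blanchet and Glynn [6] identified $t_{\rm mix}^3/\epsilon^2$ as the optimal leading term per pair for span error. Their batch sizes also contain a term of order $(1-\gamma)^{-2}$. For unichain problems, Zurek and Chen [7] proved a discount-free bound with an additional term of order $1/\epsilon$ that is cubic in a conditioning parameter.

**Related works on model-based Q-learning:** Solving the empirical model is minimax optimal [8]–[12]. These works concern solutions and near-optimal policies of a fixed model. For long horizons, [11] obtains a contraction by adding a small restart probability. Sparsifiers of a single Markov chain are constructed in [13]. We know of no earlier result that transfers the convergence rate of a general controlled system to its sparse empirical version.

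Our proof borrows the use of short descriptions to control data reuse from [14], [15]. Fixing a coordinate to remove its dependence on the data is related to the absorbing construction of [9]. Our quadratic comparison functions are a form of the total variance argument of [8].

## II. Preliminaries

### A. Markov decision process

Consider a finite Markov decision process (MDP) with $N=|\mathcal S||\mathcal A|\ge2$ pairs $z=(s,a)$. Its transition matrix $P\in\mathbb R^{N\times|\mathcal S|}$ has rows $p_z$. The rewards $r(s,a,s')\in[-1,1]$ have mean vector $R$. For a possibly randomized policy $\pi$, put $(\Pi^\pi x)(s)=\sum_a\pi(a|s)x(s,a)$. The Bellman operator is $\mathcal TQ=R+\gamma P\max_aQ(\cdot,a)$.

We allow $\gamma\in(0,1]$. If $\gamma=1$, we assume that the MDP is unichain, meaning that each deterministic policy has one recurrent class. There are then $Q^*$ and $g\in\mathbb R$ with $\mathcal TQ^*=Q^*+g\mathbf 1$, where we take $g=0$ if $\gamma<1$ [16, Chs. 6 and 8]. Write
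$$\operatorname{sp}(x)=\max x-\min x,\qquad V^*=\max_aQ^*(\cdot,a),\qquad h=1+\operatorname{sp}(V^*),$$
$$\Delta(s,a)=V^*(s)-Q^*(s,a),\qquad M(x)(s)=\max_a\{x(s,a)-\Delta(s,a)\}.$$
Every action that is greedy for $Q$ has gap $\Delta\le\operatorname{sp}(Q-Q^*)$.

### B. Overview of SyncMBQ

Let $\hat P_k,\hat R_k$ be the empirical averages after $k$ observations, with zero rows for unvisited pairs. Let $\hat{\mathcal T}_k$ be their Bellman operator. For $\alpha\in(0,1]$, the update is
$$Q_{k+1}=(1-\alpha)Q_k+\alpha\hat{\mathcal T}_kQ_k.\tag{1}$$
The initial data collection stage of [1] plays no role below, and we omit it.

To describe the data, give each pair $z$ an independent infinite sequence of i.i.d. draws from $p_z$. The $i$-th visit to $z$ returns the $i$-th draw. The pairs may be selected by any rule, including an $\epsilon$-greedy policy along one trajectory. In *i.i.d. sampling*, they are drawn independently from a distribution with least entry $d_{\min}>0$.

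An *$n$-model* is any $(\hat P,\hat R)$ in which each row $z$ averages the first $n_z\ge n$ draws of its sequence. Once all pairs have been visited $n$ times, every model used in (1) is an $n$-model.

### C. Switched system theory

The true subsystem matrices are $A^\pi=(1-\alpha)I+\alpha\gamma P\Pi^\pi$. Let $\tau$ be the least integer such that
$$\operatorname{sp}(A^{\pi_\tau}\cdots A^{\pi_1}x)\le\tfrac12\operatorname{sp}(x)\tag{2}$$
for all $x$ and all deterministic policies $\pi_1,\dots,\pi_\tau$. Set
$$H=\max\{1,\alpha\tau\}.$$
This is a finite-time form of the restricted joint spectral radius of [3]. For $\gamma<1$, the row sums give $H\le1+\ln2/(1-\gamma)$. For $\gamma=1$ and $\alpha<1$, every product is aperiodic with one recurrent class, so $\tau<\infty$ by Wolfowitz's theorem [17]. Statements involving $H$ assume $\tau<\infty$.

We also use the least $K\ge1$ such that
$$\operatorname{sp}(x)\le K\operatorname{sp}(x-\gamma P\Pi^\pi x)\tag{3}$$
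for all $x$ and all deterministic $\pi$. Let $t_{\rm mix}$ be the largest mixing time, at total variation distance $1/4$, of a deterministic policy.

**Lemma 1.**

(i) $K\le2H$, $K\le2(t_{\rm mix}+1)$ and $\operatorname{sp}(Q^*)\le2K$. In particular, $h\le3K$.

(ii) Inequalities (2) and (3) also hold for randomized policies.

(iii) For all $x,y$, some randomized policy $\pi$ satisfies $M(x)-M(y)=\Pi^\pi(x-y)$.

The proof is in Appendix IV-A.

## III. Discount-Free Analysis of SyncMBQ

Throughout, $\delta\in(0,1)$, $C$ is a sufficiently large absolute constant, and
$$J=\lfloor\log_2N\rfloor+1,\qquad L=\tau J\lceil\log_2(100J)\rceil .$$
The notation $\tilde O$ hides powers of logarithms of $N,H,K,1/\alpha,1/d_{\min},1/\epsilon$ and $1/\delta$. Bounds stated in terms of $K$ do not depend on $H$.

### A. Stability of the empirical switched system

For an $n$-model, define
$$\hat G(x)=\gamma\hat PM(x),\qquad \hat F(x)=(1-\alpha)x+\alpha\hat G(x),\qquad w=\hat R-R+\gamma(\hat P-P)V^*.$$
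Let $G,F$ be the same maps with $P$ in place of $\hat P$. Since $\hat{\mathcal T}(Q^*+x)=Q^*+\hat G(x)+w+g\mathbf 1$, the error $\tilde Q_k=Q_k-Q^*$ obeys
$$\tilde Q_{k+1}=\hat F_k(\tilde Q_k)+\alpha w_k+\alpha g\mathbf 1.\tag{4}$$
This is the switched affine system of [1]. Its switching signal is the greedy policy of $Q_k$.

**Theorem 1.** Let $n\ge CH\ln^5(eN\tau/\delta)$. With probability at least $1-\delta/2$, every sequence of $L$ $n$-models and every $x\in\mathbb R^N$ satisfy
$$\operatorname{sp}\big(\hat F_L\circ\cdots\circ\hat F_1(x)\big)\le\tfrac12\operatorname{sp}(x).$$

The proof is in Appendix IV-B. Both $x$ and the sequence of models may depend on the data.

The idea is to shorten the description of the state repeatedly. An arbitrary initial vector is described by $N$ rounded numbers. If a vector is described by $m$ numbers, its empirical trajectory can be reproduced by the true system with at most $m/2$ corrections. The true system forgets its initial condition, so the endpoint is described by those corrections alone. After $J$ rounds no numbers remain, and the state is nearly constant.

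**Remark 1.** The analysis in [1] bounds the error for every switching signal. Proposition 1 below shows that Theorem 1 cannot be obtained that way.

### B. Concentration inequality for $w_k$

The next lemma bounds the noise accumulated along any switching signal. Put
$$\kappa=\sqrt{h\ln(8N/\delta)/n}.$$

**Lemma 2.** Suppose $\kappa\le1/8$. There is a vector $0\le U\le2h\kappa\mathbf 1$ such that, with probability at least $1-\delta/2$, all $n$-models and all randomized policies satisfy
$$\gamma\hat P\Pi^\pi U+|w|\le U+18\kappa\mathbf 1.$$

The proof is in Appendix IV-C.

### C. Sample complexity

**Theorem 2.** Let $n$ be as in Theorem 1, and let $k_0$ be any time by which all pairs have been visited $n$ times. With probability at least $1-\delta$, for all $k\ge k_0$,
$$\operatorname{sp}(\tilde Q_k)\le2^{-\lfloor(k-k_0)/L\rfloor}\operatorname{sp}(\tilde Q_{k_0})+(8h+72\alpha L)\kappa.\tag{5}$$
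Under i.i.d. sampling with $Q_1=0$, with probability at least $1-\delta$, all iterates after
$$\tilde O\left(\frac{H^2h}{d_{\min}\epsilon^2}+\frac H{d_{\min}}+\frac H\alpha\right)\tag{6}$$
observations satisfy $\operatorname{sp}(Q_k-Q^*)\le\epsilon$.

The proof is in Appendix IV-D. The algorithm needs no knowledge of $H$, $h$ or $\epsilon$.

Because it allows time-varying policies, $H$ can be much larger than $K$. Our method also gives a bound in terms of $K$ and the empirical Bellman residual.

**Theorem 3.** Let $n\ge CK\ln^4(eNK/\delta)$. With probability at least $1-\delta$, every $n$-model and every $Q\in\mathbb R^N$ satisfy
$$\operatorname{sp}(Q-Q^*)\le202J^2K\big(\operatorname{sp}(\hat{\mathcal T}Q-Q)+37\kappa\big).$$

For SyncMBQ, the residual is the observable vector $(Q_{k+1}-Q_k)/\alpha$.

**Corollary 1.** Let $\alpha<1$ and $Q_1=0$. Run SyncMBQ on
$$\tilde O\left(\frac{K^2h}{d_{\min}\epsilon^2}+\frac K{d_{\min}}\right)$$
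i.i.d. observations, and then perform $\tilde O\big(K^2/(\alpha(1-\alpha))\big)$ sweeps without new data. With probability at least $1-\delta$, the output has span error at most $\epsilon$.

Both results are proved in Appendix IV-E.

Table I compares the bounds. Since $h=O(K)$ and $K=O(t_{\rm mix})$, Corollary 1 attains the leading term of [6] for all $\epsilon\le t_{\rm mix}$, uniformly in $\gamma$. It also has no counterpart of the second term of [7]. Those two algorithms are model-free and use less memory. The bound of [1] holds in the sup norm, which also measures the constant component of the error.

| Work | Samples, up to logarithms | Method |
|---|---|---|
| [1] | $\frac1{(1-\gamma)^4d_{\min}\epsilon^2}+\frac1{\alpha(1-\gamma)}$ | SyncMBQ |
| [6] | $Nt_{\rm mix}^3/\epsilon^2$, plus terms in $\frac1{1-\gamma}$ | model-free |
| [7] | $N(K_{\rm D}^2B_{\rm sp}/\epsilon^2+K_{\rm D}^3/\epsilon)$ | model-free |
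| Theorem 2 | $(H^2h/\epsilon^2+H)/d_{\min}+H/\alpha$ | SyncMBQ |
| Corollary 1 | $(K^2h/\epsilon^2+K)/d_{\min}$ | SyncMBQ with final sweeps |

*Table I. Bounds for span error $\epsilon$. Uniform sampling has $1/d_{\min}=N$. Here $K_{\rm D}$ and $B_{\rm sp}$ denote the conditioning and span parameters of [7].*

## IV. Examples

### A. Arbitrary switching

Take two hub states $+,-$, a set of $Y$ leaf states, and two actions $+,-$. From a hub, either action stays put with probability $1/2$ and otherwise moves to a uniform leaf. From a leaf, action $\pm$ moves to hub $\pm$.

**Proposition 1.** This MDP has $H\le8$ for all $\alpha,\gamma$. Let $\hat H,\hat K$ be the parameters of the model with exactly $n$ samples per pair. With probability at least $3/4$,
$$2\hat H\ge\hat K\ge\frac1{1-\gamma+n/Y}.$$

*Proof.* From any pair, the state after two transitions has a law that dominates one quarter of the uniform law on the leaves. Thus a product of $i$ matrices $P\Pi^\pi$ multiplies spans by at most $(3/4)^{\lfloor i/2\rfloor}$. Expanding a product of $j$ matrices $A^\pi$ gives the factor
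$$\sqrt{4/3}\,\big(1-\alpha+\alpha\sqrt{3/4}\big)^j,$$
which is at most $1/2$ when $\alpha j\ge7$. Hence $H\le8$.

Let $\Lambda$ be the set of leaves sampled from $(+,+)$, and let $\nu$ be the empirical probability of moving from $(-,-)$ into $\Lambda$. Independence gives $\mathbb E\nu\le n/(4Y)$. Therefore $\nu\le n/Y$ with probability at least $3/4$.

Let $\pi$ choose $+$ on $\Lambda\cup\{+\}$ and $-$ elsewhere. Set $x=1$ on $(+,+)$ and on the leaf pairs with action $+$. Set $x=0$ on $(-,-)$ and on the other leaf pairs. On the two remaining pairs, which $\pi$ does not use, set $x=\hat P\Pi^\pi x$.

Then $\operatorname{sp}(x)=1$. The vector $x-\gamma\hat P\Pi^\pi x$ equals $(1-\gamma)x$ except at $(-,-)$, where it equals $-\gamma\nu$. This bounds $\hat K$. The inequality $\hat K\le2\hat H$ follows as in Lemma 1. ∎

If all rewards are zero, this slow policy is optimal in both models. Restricting the switching to optimal policies therefore does not remove the obstruction.

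### B. Lower bounds

We use the standard two-point construction, as in [6], [8]. Let $z_0=(s_0,a_0)$ be the least sampled pair, and fix $s_1\ne s_0$. In the MDP $\mathcal M_p$, the pair $z_0$ has reward one, moves to $s_1$ with probability $p$, and otherwise stays at $s_0$. All other pairs have reward zero and move to $s_1$.

**Proposition 2.** Let $1-\gamma\le p\le1/4$, $p>0$ and $\epsilon\le1/(17p)$. Then $h,K,H=\Theta(1/p)$, and the following hold.

(i) If $\gamma=1$, the conclusions of Theorems 1 and 3 fail with probability at least $(1-p)^n$.

(ii) An estimator that has span error at most $\epsilon$ with probability $3/4$ on every $\mathcal M_{p'}$, $p'\in[p,2p]$, needs $\Omega(H^3/(d_{\min}\epsilon^2))$ i.i.d. observations.

(iii) SyncMBQ started at zero needs $\Omega(H/\alpha)$ steps to reach span error $\epsilon$.

*Proof.* Let $e_{z_0}$ be the coordinate vector of $z_0$. We have $Q^*=e_{z_0}/(1-\gamma+\gamma p)$, so $\operatorname{sp}(V^*)=\operatorname{sp}(Q^*)\ge1/(2p)$. Every row gives $s_1$ probability at least $p$, so $H\le2/p$. Lemma 1 now gives the orders of $h,K,H$.

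For (i), with probability $(1-p)^n$ the first $n$ draws at $z_0$ all equal $s_0$. Then $\hat F(e_{z_0})=e_{z_0}$, and $\lambda e_{z_0}$ has residual of span one for every $\lambda>0$.

For (ii), take $p'=p+17p^2\epsilon$. The two optimal $Q$-functions are more than $2\epsilon$ apart in span. The Kullback–Leibler divergence per observation is $O(d_{\min}p^3\epsilon^2)$, so Pinsker's inequality gives the claim.

For (iii), use $\|Q_k\|_\infty\le\alpha k$. ∎

## V. Conclusion

The empirical system of SyncMBQ inherits the speed of the true switched system at the smallest possible sample size, up to logarithms. This can happen long before it is comparably stable under arbitrary switching. We have not optimized the logarithmic factors. It remains open whether the sample bound of Corollary 1 holds without the final sweeps, at an additive cost of $\operatorname{poly}(K)/(\alpha(1-\alpha))$.

## Appendix I. Notations

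Scalar functions and inequalities apply entrywise. The *cube* is $[0,1]^N$, and distances are in span unless stated otherwise. Put
$$c=\frac1{100J},\qquad\mathcal U=c\mathbb Z\cap[0,1],\qquad\psi(y)=c(1+y)^2,\qquad E_\pm(x,y)=\pm(x-y)+\psi(y).$$
The functions $E_\pm$ are convex. On $[-1,1]$, both $\psi$ and $\psi'$ take values in $[0,4c]$.

In Appendices II and III, $\Delta$ is any deterministic nonnegative vector with $\min_a\Delta(s,a)=0$ for each $s$. Lemma 1(iii) holds for every such vector. It implies that $F$ and $\hat F$ are nonexpansive in span and in sup norm. They also preserve the cube and fix zero.

## Appendix II. Technical Lemmas

### A. Concentration inequality

For $v\in[-1,1]^{\mathcal S}$ and an empirical row $\hat p$ at $z$, define the *excess*
$$\mathcal E_z(\hat p,v)=|\hat pv-p_zv|-\hat p\,\psi(v)+\psi(p_zv)\le3.$$
Let $\mathcal E_z^*(v)$ be its supremum over the rows of $n$-models. This depends only on the draws at $z$.

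**Lemma 3.** For deterministic $v$ and $u>0$,
$$\mathbb P[\mathcal E_z^*(v)>u]\le2e^{-cnu/4}.$$
The same holds with $c$ replaced throughout by any number in $(0,1/4]$.

*Proof.* Let $\mu=p_zv$ and $X=v(s')-\mu$ with $s'\sim p_z$. The excess is the larger of the two sample means of $bX-cX^2$, where $b=\pm1-2c(1+\mu)$. Here $|b|\le2$ and $|X|\le2$.

Put $\xi=cbX/4$. Then $|\xi|\le1/2$ and
$$\exp\big(\tfrac c4(bX-cX^2)\big)\le e^{\xi-\xi^2}\le1+\xi.$$
The right side has mean one. Products of the left side over successive draws therefore form a nonnegative supermartingale. Apply Ville's maximal inequality for each sign. ∎

### B. One-step comparison

**Lemma 4.** Let $x\in\mathbb R^N$ and $y\in[-1,1]^N$. Let $\pi_+$ attain the maxima in $M(x)$, and let $\pi_-$ attain those in $M(y)$. For both signs,
$$E_\pm(\hat G(x),G(y))(z)\le\gamma\big[\hat P\Pi^{\pi_\pm}E_\pm(x,y)\big](z)+(1-\gamma)c+\gamma\mathcal E_z(\hat p_z,M(y)).$$

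*Proof.* Put $u=M(x)$ and $v=M(y)\in[-1,1]^{\mathcal S}$. We first show
$$E_\pm(u,v)\le\Pi^{\pi_\pm}E_\pm(x,y).\tag{7}$$
For $a=\pi_-(s)$, we have $v(s)-u(s)\le y(s,a)-x(s,a)$ and $v(s)\le y(s,a)$. Monotonicity of $\psi$ gives the minus case.

For $a=\pi_+(s)$, let $\phi(t)=t-\psi(t)$, whose slope lies in $[0,1]$ on $[-1,1]$. Since $y(s,a)\le v(s)+\Delta(s,a)$, we have $\phi(y(s,a))\le\phi(v(s))+\Delta(s,a)$. Hence $u(s)-\phi(v(s))\le x(s,a)-\phi(y(s,a))$, which is the plus case.

The definition of the excess gives
$$E_\pm(\hat p_zu,p_zv)\le\hat p_zE_\pm(u,v)+\mathcal E_z(\hat p_z,v).$$
Combine this with (7), convexity, and $E_\pm(0,0)=c$. ∎

### C. From compression to contraction

Call a random family $\mathcal F$ of self-maps of the cube *$(B,q)$-compressible* if there are deterministic subsets $\mathcal C_m$ of the cube, with $\mathcal C_0=\{0\}$ and $|\mathcal C_m|\le B^m$, such that
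$$\mathbb P\big[\exists\Phi\in\mathcal F:\operatorname{dist}(\Phi(y_0),\mathcal C_m)>22c\big]\le(Bq)^{m+1}\tag{8}$$
for every $m\ge0$ and every deterministic $y_0$ in the cube.

**Lemma 5.** Suppose that $\mathcal F$ is $(B,q)$-compressible with $B\ge1+1/c$, and that its maps are nonexpansive in span. With probability at least $1-JB^3q$, every composition of $J$ of its maps sends the cube into $\{x:\operatorname{sp}(x)\le1/4\}$.

*Proof.* We may assume $B^3q\le1$. Put $m_i=\lfloor N/2^i\rfloor$, $\mathcal Y_0=\mathcal U^N$, and $\mathcal Y_i=\mathcal C_{m_i}$ for $i\ge1$. Then $|\mathcal Y_i|\le B^{m_i}$ and $\mathcal Y_J=\{0\}$.

Since $m_i\le2(m_{i+1}+1)$, inequality (8) and a union bound show that, except with probability $(B^3q)^{m_{i+1}+1}\le B^3q$, all maps send all of $\mathcal Y_i$ to within $22c$ of $\mathcal Y_{i+1}$.

Suppose this holds for every $i<J$. Each point of the cube is within $c$ of $\mathcal Y_0$. By nonexpansiveness, its image after $i$ maps is within $c+22ci$ of $\mathcal Y_i$. Finally, $c+22cJ<1/4$. ∎

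## Appendix III. Compression of the Empirical System

Each lemma below specifies an integer $\ell$ and a number $\beta$. In both, we set
$$B=6N\ell^2/c,\qquad q=2\ell e^{-cn\beta/4}.$$

### A. Blocks of sweeps

**Lemma 6.** Let
$$\ell=\tau\lceil\log_2(1/c)\rceil,\qquad\beta=\frac c{\alpha\ell\,(1+2\ln(N\ell^2))}.$$
The compositions $\hat F_\ell\circ\cdots\circ\hat F_1$ built from $n$-models form a $(B,q)$-compressible family.

*Proof.* **Step 1: corrected trajectories.** A *correction* is a triple $(z,j,u)$ with $1\le j\le\ell$ and $u\in\mathcal U$. There are at most $B$ corrections.

For a finite list $\sigma$ of corrections, let $m(z)$ count those in row $z$. Say that $(z,j)$ is *reset* if it occurs in the list. The *replay* of $\sigma$ from $y_0$ is
$$y_j(z)=\begin{cases}u,&\text{if }(z,j,u)\text{ is the last correction at }(z,j),\\ F(y_{j-1})(z)-\alpha\beta m(z),&\text{if }(z,j)\text{ is not reset.}\end{cases}$$
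Thus a correction lowers one row slightly at all times and resets it at one time. For fixed $y_0$ and $\sigma$, the replay is deterministic.

**Step 2: long lists are rarely justified.** Fix $y_0$. Call $\sigma$ *justified* if each of its corrections has the following property. Let $z$ be its row, and let $y'$ and $m'$ be the replay and counts of the preceding part of the list. Then, for some $j\le\ell$,
$$y'_{j-1}\in[-1,1]^N\quad\text{and}\quad\mathcal E_z^*(M(y'_{j-1}))>\beta(m'(z)+1).$$
Every prefix of a justified list is justified.

For a fixed list, consider only the last correction in each row. By Lemma 3, its condition has probability at most $2\ell e^{-cn\beta m(z)/4}\le q^{m(z)}$. These conditions concern different rows and are independent. Consequently,
$$\mathbb P[\text{some justified list has more than }m\text{ entries}]\le(Bq)^{m+1}.\tag{9}$$

**Step 3: choosing the reset times.** Now fix the data and a sequence of $n$-models. Let $x_0=y_0$ and $x_j=\hat F_j(x_{j-1})$. Let $\pi_j$ attain the maxima in $M(x_{j-1})$, and put
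$$\hat A_j=(1-\alpha)I+\alpha\gamma\hat P_j\Pi^{\pi_j}.$$
These substochastic matrices do not depend on the list.

For a list $\sigma$, define $D_0=0$. Set $D_j(z)=0$ if $(z,j)$ is reset, and otherwise set
$$D_j(z)=(\hat A_jD_{j-1})(z)+m(z)/\ell.$$
We will choose the reset times so that
$$D_j(z)\le\ln(N\ell^2)\quad\text{for all }z,j.\tag{10}$$

Start a backward Markov chain at $Z_j=z$, with $Z_{r-1}\sim\hat A_r(Z_r,\cdot)$. Missing mass goes to an absorbing state that has count zero and is never reset. For $1\le i\le j$, put
$$W_i=\mathbf 1\{\text{no }(Z_r,r)\text{ with }i\le r\le j\text{ is reset}\}\exp\Big(\sum_{r=i}^j\frac{m(Z_r)}\ell\Big),$$
and define
$$\Psi(\sigma)=\sum_z\sum_{j=1}^\ell\sum_{i=1}^j\mathbb E_{z,j}W_i.$$
The empty list has $\Psi\le N\ell^2$.

Append a correction in a prescribed row $z'$ at a uniformly random time. For a fixed path, let $f=\#\{r\in[i,j]:Z_r=z'\}/\ell$. On average, $W_i$ is multiplied by $(1-f)e^f\le1$. Hence *a correction in any prescribed row can be given a time that does not increase $\Psi$*.

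If $(z,j)$ is not reset, let $I$ be the least $i$ for which $W_i>0$. Unrolling the recursion gives $D_j(z)=\mathbb E_{z,j}\ln W_I$. By Jensen's inequality, this is at most $\ln\Psi(\sigma)$. Thus $\Psi(\sigma)\le N\ell^2$ implies (10).

**Step 4: tracking the empirical trajectory.** Consider a list with $\Psi\le N\ell^2$ whose corrections satisfy $|u-x_j(z)|\le c$. Call step $j$ *bad in row $z$* if $y_{j-1}\in[-1,1]^N$ and
$$\mathcal E_z(\hat p_{j,z},M(y_{j-1}))>\beta(m(z)+1),$$
where $\hat p_{j,z}$ is row $z$ of $\hat P_j$. We claim that, if no step is bad, then $y_j\in[-6c,1]^N$ and
$$E_-(x_j,y_j)\le5c+\alpha\beta j,\qquad E_+(x_j,y_j)\le5c+\alpha\beta j+2\alpha\beta\ell D_j.\tag{11}$$
By (10) and the choice of $\beta$, both right sides are at most $6c$.

The claim holds at $j=0$ and at every reset. At any other coordinate, put $\bar y=F(y_{j-1})\in[-1,1]^N$. Lemma 4, convexity and the induction hypothesis give
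$$E_-(x_j,\bar y)(z)\le5c+\alpha\beta j+\alpha\beta m(z),$$
$$E_+(x_j,\bar y)(z)\le5c+\alpha\beta j+\alpha\beta m(z)+2\alpha\beta\ell(\hat A_jD_{j-1})(z).$$
Here the term $\alpha(1-\gamma)c$ is absorbed because the matrices have row sums $1-\alpha(1-\gamma)$.

Now $y_j(z)=\bar y(z)-\alpha\beta m(z)\le1$. The second inequality and $\psi\ge0$ yield $x_j(z)-y_j(z)\le6c$, so $y_j(z)\ge-6c$. Therefore $\psi(y_j(z))\le\psi(\bar y(z))$, and (11) follows from the two inequalities.

Start with the empty list. Whenever some step is bad in a row $z$, append a correction in that row. Choose its time $j$ by Step 3, and choose its value by rounding $x_j(z)$ to $\mathcal U$. The resulting list is always justified. The procedure stops because the excess is at most $3$. Its final replay satisfies
$$y_j\in[-6c,1]^N\ \text{ for all }j,\qquad\|x_\ell-y_\ell\|_\infty\le6c.\tag{12}$$

**Step 5: forgetting the initial vector.** Consider all replays that start in the cube and stay in $[-6c,1]^N$. Write each as $y_j=F(y_{j-1})+\xi_j$. Its *type* records, for each correction, the pair $(z,j)$ and the number $\xi_j(z)\in[-2,2]$ rounded down to a multiple of $c/\ell$. The number of types with at most $m$ entries is at most
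$$\big(1+N\ell(4\ell/c+1)\big)^m\le B^m.$$

Two replays of the same type have $\|\xi_j-\xi'_j\|_\infty\le c/\ell$. By Lemma 1(ii) and (iii),
$$\operatorname{sp}(y_\ell-y'_\ell)\le2\cdot2^{-\ell/\tau}+2c\le4c.$$
For each realized type, choose one replay, and take the zero replay for the empty type. Let $\mathcal C_m$ consist of the positive parts of the chosen endpoints, over types with at most $m$ entries. These sets are deterministic.

If the list from Step 4 has at most $m$ entries, then (12) gives
$$\operatorname{dist}(x_\ell,\mathcal C_m)\le12c+4c+6c=22c.$$
Together with (9), this proves (8). ∎

### B. Resolvents

Let $\ell=\lceil K/c\rceil$, $\eta=1/\ell$ and $\beta=c\eta$. For an $n$-model, let $\hat\Phi(y_0)$ be the unique solution $x$ of
$$x=\eta y_0+(1-\eta)\hat G(x).$$
The map $\hat\Phi$ preserves the cube. By Lemma 1(iii), it is nonexpansive in span and in sup norm.

**Lemma 7.** These maps form a $(B,q)$-compressible family.

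*Proof.* A correction is now a pair $(z,u)$ with $u\in\mathcal U$, and a list uses each row at most once. Its replay is the unique vector $y$ with $y(z)=u$ on listed rows and
$$y(z)=\eta y_0(z)+(1-\eta)G(y)(z)$$
on all other rows. It lies in the cube.

Let $x=\hat\Phi(y_0)$. Starting from the empty list, append an unlisted row $z$ whenever $\mathcal E_z(\hat p_z,M(y))>\beta$. Give it the rounded value of $x(z)$, and recompute $y$.

Each appended row has $\mathcal E_z^*(M(y'))>\beta$ for the replay $y'$ of the preceding list. For a fixed list, these events are independent, and each has probability at most $q$. As in (9), the probability that some $n$-model produces more than $m$ corrections is at most $(Bq)^{m+1}$.

At termination, let $\Theta=\max_{z,\pm}E_\pm(x,y)(z)\ge c$. Listed rows have $E_\pm\le5c$. On the other rows, Lemma 4 and convexity give
$$E_\pm\le4c\eta+(1-\eta)(\Theta+\beta)\le5c\eta+(1-\eta)\Theta.$$
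Hence $\Theta\le5c$, and $\operatorname{sp}(x-y)\le10c$.

On unlisted rows, $|y-G(y)|\le\eta$. Let the type of a replay record its listed rows and the values of $y-G(y)\in[-1,1]$ there, rounded down to multiples of $\eta$. There are at most $B^m$ types with at most $m$ entries. For two replays of one type, (3) and Lemma 1 give
$$\operatorname{sp}(y-y')\le K\operatorname{sp}\big(y-G(y)-y'+G(y')\big)\le4K\eta\le4c.$$
Form $\mathcal C_m$ by choosing one replay of each realized type with at most $m$ entries, with zero for the empty type. This proves (8). ∎

## Appendix IV. Omitted Proofs

### A. Proof of Lemma 1

(i) For $A=A^\pi$, telescoping gives
$$\operatorname{sp}(x)\le\operatorname{sp}(A^\tau x)+\tau\operatorname{sp}(x-Ax)\le\tfrac12\operatorname{sp}(x)+\alpha\tau\operatorname{sp}(x-\gamma P\Pi^\pi x).$$
Thus $K\le2H$. The same argument applies to $\gamma P\Pi^\pi$, whose $(t_{\rm mix}+1)$-th power halves spans. Applying (3) to $Q^*$ and its greedy policy gives $\operatorname{sp}(Q^*)\le K\operatorname{sp}(R)\le2K$.

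(ii) A product of randomized-policy matrices is a convex combination of deterministic products. This proves the claim for (2).

For (3), work modulo constants. The operator $I-\gamma P\Pi^\pi$ is invertible for every randomized $\pi$. When $\gamma=1$, this holds because two disjoint closed classes of $\pi$ would also be closed for a deterministic policy in its support.

Varying $\pi(\cdot|s)$ along a segment is a rank-one perturbation. By the Sherman–Morrison formula, $(I-\gamma P\Pi^\pi)^{-1}b$ then moves monotonically along a line, for each fixed $b$. Its span is therefore largest at an endpoint. Treating the states in turn reduces the claim to deterministic policies.

(iii) The number $M(x)(s)-M(y)(s)$ lies between the least and greatest entries of $(x-y)(s,\cdot)$. ∎

### B. Proof of Theorem 1

We treat the families of Lemmas 6 and 7 together. We show that every composition of $J$ maps from the given family halves all spans.

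Constant vectors are sent to constant vectors. If $\operatorname{sp}(x)=\rho>0$, subtract a constant and divide by $\rho$ to place $x$ in the cube. Modulo constants, this replaces $\Delta$ by $\Delta/\rho$.

Truncating the entries of $\Delta/\rho$ at one does not change $M$ on the cube. Round the truncated entries down to multiples of $1/(8J\ell)$. This changes each map of the family by at most $1/(8J)$ in sup norm on the cube. It therefore changes a composition of $J$ maps by at most $1/4$ in span.

The rounded vector is entrywise monotone in $\rho$, so it takes at most $1+8NJ\ell$ values, all deterministic. Apply Lemma 5 to each of them. Except with probability $(1+8NJ\ell)JB^3q$, the rescaled output has span at most $1/4+1/4$ for every $x$. This failure probability is at most $\delta/2$ if
$$n\ge\frac4{c\beta}\ln\frac{4\ell(1+8NJ\ell)JB^3}\delta.\tag{13}$$

For Lemma 6, the right side is $O(H\ln^5(eN\tau/\delta))$, and $J\ell=L$. This proves Theorem 1.

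For Lemma 7, the right side is $O(K\ln^4(eNK/\delta))$. Under the hypothesis of Theorem 3, we therefore have, with probability at least $1-\delta/2$,
$$\operatorname{sp}(\hat\Phi^J(x))\le\tfrac12\operatorname{sp}(x)\quad\text{for all }x\text{ and all }n\text{-models}.\tag{14}$$
∎

### C. Proof of Lemma 2

Let $v=(V^*-\min V^*)/h\in[0,1]^{\mathcal S}$ and $g'=g+(1-\gamma)\min V^*$. The Bellman equation reads
$$hv(s)+g'=\max_a\{R(s,a)+\gamma h\,p_{s,a}v\}.$$
At a maximizer of $v$, it gives $g'\le1$. Hence, for every pair,
$$\gamma p_{s,a}v\le v(s)+2/h.\tag{15}$$

Put $\chi(t)=\kappa(2t-t^2)$ and $U(z)=2h\chi(\gamma p_zv)$. On $[0,1]$, the function $\chi$ is concave, increasing and $2\kappa$-Lipschitz, with $\chi(0)=0$ and $\chi(1)=\kappa$. By (15),
$$U(s,a)\le2h\chi(v(s))+8\kappa.\tag{16}$$

Apply Lemma 3 with $\kappa$ in place of $c$ and $u=4\kappa/h$. Use the identity $\kappa(1+t)^2=\kappa+4\kappa t-\chi(t)$ and the bound $4\kappa\le1/2$. With probability at least $1-\delta/4$, all rows of all $n$-models satisfy
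$$\tfrac12|(\hat p_z-p_z)v|+\hat p_z\chi(v)\le\chi(p_zv)+4\kappa/h.$$
Multiply by $2h\gamma$, and use (16) and $\gamma\chi(t)\le\chi(\gamma t)$. This gives
$$\gamma\hat P\Pi^\pi U+\gamma|(\hat P-P)V^*|\le U+16\kappa\mathbf 1.$$

By the maximal form of Hoeffding's inequality, with probability at least $1-\delta/4$, all $n$-models also satisfy
$$\|\hat R-R\|_\infty\le\sqrt{2\ln(8N/\delta)/n}\le2\kappa.$$
Adding the two bounds completes the proof. ∎

### D. Proof of Theorem 2

Since $h\le6H$, we have $\kappa\le1/8$ for large $C$. Work on the events of Theorem 1 and Lemma 2. The last term in (4) does not affect spans, so we drop it.

From any time $k\ge k_0$, compare (4) with the noise-free trajectory that has the same starting point and models. By Lemma 1(iii), their difference satisfies
$$\zeta_0=0,\qquad\zeta_{j+1}=\big((1-\alpha)I+\alpha\gamma\hat P_{k+j}\Pi^{\pi_j}\big)\zeta_j+\alpha w_{k+j}$$
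for some randomized policies $\pi_j$. Lemma 2 and induction give $|\zeta_j|\le U+18\alpha j\kappa\mathbf 1$. Hence, for $j\le L$,
$$\operatorname{sp}(\zeta_j)\le b:=(4h+36\alpha L)\kappa.$$

A full block of $L$ steps therefore takes span $\rho$ to at most $\rho/2+b$. A shorter block takes it to at most $\rho+b$. Place the shorter block first and sum the geometric series to obtain (5).

For i.i.d. sampling, take $n=\tilde O(H^2h/\epsilon^2+H)$ so that the last term of (5) is at most $\epsilon/2$. By the Chernoff bound, $k_0=\lceil2n/d_{\min}\rceil$ is admissible except with probability $Ne^{-n/4}\le\delta$.

Since $\|Q_k\|_\infty\le\alpha k$, we have $\operatorname{sp}(\tilde Q_{k_0})\le2k_0+2K$. Logarithmically many blocks then reduce the first term of (5) to $\epsilon/2$. Each block has length $L=\tilde O(H/\alpha)$. Replacing $\delta$ by $\delta/2$ proves (6). ∎

### E. Proofs of Theorem 3 and Corollary 1

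Use the parameters of Lemma 7. Since $h\le3K$, we again have $\kappa\le1/8$. Work on (14) and the event of Lemma 2.

Put $x=Q-Q^*$ and $b=x-\hat G(x)-w$. Then $\operatorname{sp}(b)=\operatorname{sp}(\hat{\mathcal T}Q-Q)$ and
$$x=\eta x+(1-\eta)(\hat G(x)+w+b).$$
Subtract the equation defining $\hat\Phi(x)$. For some randomized $\pi$,
$$x-\hat\Phi(x)=(1-\eta)Z(w+b),\qquad Z=\big(I-(1-\eta)\gamma\hat P\Pi^\pi\big)^{-1}.$$
The matrix $Z$ is nonnegative, and its row sums are equal and at most $\ell$. Lemma 2 gives $Z|w|\le U+18\ell\kappa\mathbf 1$. Since $4h\le\ell$,
$$\operatorname{sp}(x-\hat\Phi(x))\le\ell\big(\operatorname{sp}(b)+37\kappa\big).$$
By (14) and nonexpansiveness,
$$\operatorname{sp}(x)\le\tfrac12\operatorname{sp}(x)+J\operatorname{sp}(x-\hat\Phi(x)).$$
Theorem 3 follows from $\ell\le101JK$.

For the corollary, put $\Gamma=202J^2K$ and $\epsilon_n=37\Gamma\kappa$. Choose $n=\tilde O(K^2h/\epsilon^2+K)$ so that Theorem 3 applies and $\epsilon_n\le\epsilon/10$. As above, the model after $\lceil2n/d_{\min}\rceil$ observations is an $n$-model except with probability $\delta$. Fix this model.

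For $\lambda<1$, let $Q^\lambda$ solve $Q^\lambda=\lambda\hat{\mathcal T}Q^\lambda$. Its residual is $(1/\lambda-1)Q^\lambda$, so Theorem 3 shows that $\operatorname{sp}(Q^\lambda)$ stays bounded as $\lambda\to1$. A limit point modulo constants is a fixed point $\hat Q$ of $\hat{\mathcal T}$ modulo constants. It satisfies $\operatorname{sp}(\hat Q-Q^*)\le\epsilon_n$.

We use the following consequence of [18, Theorem 1]. If $T$ is a nonexpansive self-map of a convex set of diameter $D$ in a normed space, then the iteration $x_{j+1}=(1-\alpha)x_j+\alpha Tx_j$ satisfies
$$\|Tx_j-x_j\|\le\frac D{\sqrt{3j\alpha(1-\alpha)}}.$$

Apply this modulo constants to the span ball of radius $\rho$ around $\hat Q$. After $\lceil6\Gamma^2/(\alpha(1-\alpha))\rceil$ sweeps, the residual has span at most $\rho/(2\Gamma)$. By Theorem 3, the distance to $\hat Q$ is then at most $\rho/2+2\epsilon_n$.

After $i$ such blocks, the distance to $Q^*$ is at most $2^{-i}\rho+5\epsilon_n$. The initial $\rho$ is bounded as in Appendix IV-D, so logarithmically many blocks suffice. Replacing $\delta$ by $\delta/2$ completes the proof. ∎
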